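# The Exact Regret of Online Decision-Making under a Sparse Generalized Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wei and Yao (2018) bound the regret of a generalized linear bandit with $K$ arms, $d$ covariates and sparsity $s$ by $O(Ks^2(s+\log d)\log T)$, assuming a minimum signal strength. We replace this order of magnitude by an exact expression, $V(T)+G\log T$. Here $V(T)$ is an explicit Cramér–Rao cost of locating the decision boundaries with known supports, and $G$ is a Graves–Lai constant for the arms that are never best. When every arm is sometimes best, our algorithm has regret at most $V(T)+\mathrm{poly}(s,K)(\log d+\log\log T)$ at every horizon, with no minimum signal assumption. On each fixed instance its regret is at most $V(T)+O(1)$. For continuous covariates and almost every parameter, no uniformly good policy beats $V(T)$ by more than a constant. When some arms are never best, the upper and lower bounds agree up to $o(\log T)$.

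## 1. Introduction

A physician choosing a dose, or a platform choosing an advertisement, may observe thousands of attributes of each user, of which only a few affect the outcome. The decision-maker must find these attributes, estimate their effects and rule out useless options, all while serving users. Regret measures the total cost of this learning.

Wang, Wei and Yao (2018, Theorem 1) show that their G-MCP-Bandit algorithm has regret $O(Ks^2(s+\log d)\log T)$ when the nonzero coefficients are bounded away from zero. Later work has improved the order of such bounds. An order of magnitude, however, cannot tell us whether ignorance of the relevant attributes raises the long-run cost of learning, or whether continued random sampling is necessary. Either could change the regret by a constant factor.

We answer both questions with a new procedure, the SL-Bandit algorithm. First, we prove a finite-time oracle inequality with leading constant one. The regret incurred among the arms that are sometimes best exceeds a known-support benchmark $V(T)$ by an additive term of order $\log d+\log\log T$. Second, the excess is bounded on each fixed instance, and the remaining arms cost at most $(G+o(1))\log T$. Third, we prove matching lower bounds for both parts at almost every parameter.

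These gains have a price. We use canonical links, exclude exact ties between the best arms, and impose the eigenvalue condition on all sparse directions. Our algorithm also enumerates supports, so, unlike G-MCP-Bandit, it takes time exponential in $s$.

## 2. Literature Review

Goldenshluger and Zeevi (2013) show that $\log T$ is the minimax order for linear bandits with covariates under a margin condition. In high dimensions, Bastani and Bayati (2020) obtain $O(Ks^2\log^2(dT))$, and Wang et al. (2018) treat generalized linear rewards. Ariu et al. (2022) and Lee et al. (2025) give logarithmic bounds for a shared parameter. The closest result is that of Liu and Song (2025). In a linear model, they prove an upper bound $O(s\log s\,(\log d+\log T))$ and a lower bound within a factor $\log s$. We borrow their observation that a weak coefficient has a limited cumulative cost whatever its size. Their $\log d$ term, under their covariate conditions, has a better dependence on $s$ than ours. None of these papers identifies the leading constant.

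Exact constants go back to Lai and Robbins (1985) and Graves and Lai (1997). Lattimore and Szepesvári (2017), Hao et al. (2020) and Tirinzoni et al. (2020) attain them in linear models with finitely many contexts, where the term $V(T)$ does not grow. Our treatment of suboptimal arms follows their scheme of a test combined with an estimated optimal allocation. For continuous covariates, Woodroofe (1979) and Sarkar (1991) prove asymptotic Bayes optimality of the myopic rule in discounted one-armed problems. Kim et al. (2021) study parametric covariate models, and also separate the arms that are sometimes best from the others.

We use several ideas from statistics. Our likelihood bounds use the method of mixtures (Robbins 1970). Our estimator is the sparsest point of a confidence set (see Fan et al. 2014), with an iterated-logarithm tolerance as in Hannan and Quinn (1979). Almost-everywhere lower bounds for sequential prediction are due to Rissanen (1984); see also Skouras and Dawid (1998). We carry their comparison with a Bayes mixture over to decisions under bandit feedback.

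## 3. Model Settings

Let $K,d\ge2$ and $1\le s\le d$. Covariates $x_t\in[-1,1]^d$ are iid from an unknown distribution $P$ with support $\mathcal X$. After seeing $x_t$, the decision-maker plays an arm $a_t\in\{1,\dots,K\}$. The reward $r_t$ has density $\exp(rz-\psi(z))$ with respect to a fixed measure, where $z=x_t^\top\beta_{a_t}$. The known function $\psi$ is finite on $\mathbb R$ and has $\psi''>0$. This covers the linear, logistic and Poisson models.

Let $\mathcal F_t$ be the history of the first $t$ rounds. A policy specifies the $\mathcal F_t$-measurable probability $\pi_t(k\mid x)$ of playing $k$ in round $t+1$. It does not know the horizon. Define
$$z^*(x)=\max_k x^\top\beta_k,\qquad \delta_k(x)=z^*(x)-x^\top\beta_k,\qquad \Delta_k(x)=\psi'(z^*(x))-\psi'(x^\top\beta_k),$$
and let $a^*(x)$ be the best arm. The regret is $R(T)=\mathbb E\sum_{t\le T}\Delta_{a_t}(x_t)$.

**A.1** (Parameter set) Each $\beta_k$ lies in $\mathcal B=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_1\le b\}$.

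The nonzero coefficients may be arbitrarily small. We write $S_k$ for the support of $\beta_k$, and $\underline\psi,\bar\psi$ for the minimum and maximum of $\psi''$ on $[-5b-2,5b+2]$.

**A.2** (Margin condition) $P(\min_{k\ne a^*(x)}\delta_k(x)\le y)\le C_0y$ for all $y>0$.

Unlike the version in Wang et al. (2018), this gives ties probability zero.

**A.3** (Arm optimality) The arms split into $\mathcal K_o$ and $\mathcal K_s$, and there are $h,p^*>0$ such that the following hold. For $k\in\mathcal K_s$, $\delta_k\ge h$ on $\mathcal X$. For $k\in\mathcal K_o$, the set $U_k=\{x:\delta_j(x)\ge h\text{ for all }j\neq k\}$ has probability at least $p^*$.

In particular $|\mathcal K_o|\le1/p^*$. We write $R=R^o+R^s$, according to whether the arm played is in $\mathcal K_o$ or $\mathcal K_s$.

**A.4** (Sparse eigenvalue condition) There is $\kappa>0$ such that $\int_{U_k}(x^\top u)^2dP\ge\kappa\|u\|_1^2/s$ for all $k\in\mathcal K_o$ and all $2s$-sparse $u$.

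This follows from the usual restricted eigenvalue condition imposed on every index set of size $s$. Wang et al. impose that condition on the true support only, and neither version implies the other.

An instance is *regular* if it satisfies A.1–A.4 with some constants. Throughout, $C$ and $c$ denote positive constants that depend only on $\psi,b,C_0,h,p^*,\kappa$ and the algorithm's input $B$.

**The benchmarks.** For $k\in\mathcal K_o$ and $j=a^*(x)$, put
$$I_k=\int_{\{a^*=k\}}\psi''(x^\top\beta_k)\,x_{S_k}x_{S_k}^\top\,dP,\qquad \sigma_k^2(x)=x_{S_k}^\top I_k^{-1}x_{S_k}+x_{S_j}^\top I_j^{-1}x_{S_j}.$$
Thus $\sigma_k^2(x)/t$ is the Cramér–Rao variance for $\delta_k(x)$ after $t$ rounds of optimal play with known supports. With $\bar\Phi$ the standard normal tail, define
$$v(t)=\sum_{k\in\mathcal K_o}\int_{\{\delta_k>0\}}\Delta_k\,\bar\Phi\big(\delta_k\sqrt t/\sigma_k\big)\,dP,\qquad V(T)=\sum_{t=1}^Tv(t).$$

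Next, let $\Lambda=\{\beta\in\mathcal B:x^\top\beta>z^*(x)\text{ for some }x\in\mathcal X\}$. Let $\mathrm{KL}_k(\beta,x)$ be the Kullback–Leibler divergence between the reward laws at $x^\top\beta_k$ and $x^\top\beta$. For $k\in\mathcal K_s$ and nonzero finite measures $\nu$ on $\mathcal X$, define
$$\mathrm{eff}_k(\nu)=\frac{\inf_{\beta\in\Lambda}\int \mathrm{KL}_k(\beta,x)\,d\nu}{\int\Delta_k\,d\nu},\qquad G_k=\frac1{\sup_\nu \mathrm{eff}_k(\nu)},\qquad G=\sum_{k\in\mathcal K_s}G_k.\tag{1}$$
If $\Lambda$ is empty, then $G=0$. We will see that $v(t)\le Cs/t$ and $G_k\le Cs$.

## 4. SL-Bandit Algorithm

We use three slowly varying or vanishing sequences:
$$\lambda_t=\log(dKt),\qquad \ell_t=\log(dK\lambda_t),\qquad \epsilon_t=(Ks^2\lambda_t/t)^{1/4}.$$

### 4.1. Parameter Vector Estimation

After $t$ rounds, let $N_{k,t}$ be the number of pulls of arm $k$, and set
$$L_{k,t}(\beta)=\sum_{i\le t,\,a_i=k}\big[\psi(x_i^\top\beta)-r_ix_i^\top\beta\big],\qquad Q_{k,t}(u)=\sum_{i\le t,\,a_i=k}(x_i^\top u)^2.$$
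Let $\phi_{k,t}$ be the minimum of $Q_{k,t}(u)$ over $2s$-sparse $u$ with $\|u\|_1=1$. Put
$$\Gamma(\rho,n)=2s\log\big(2d(1+\rho\sqrt n)\big)+\bar\psi/2,\qquad \Gamma(n)=\Gamma(2b+1,n).$$

**Lemma 1.** *Fix a policy, an arm $k$ and $0<\rho\le2b+1$. There is a random variable $\xi\ge0$ with $\mathbb P(\xi\ge y)\le e^{-y}$ for $y\ge0$ and the following property. For all $t$ and all $2s$-sparse $u$ with $\|u\|_1\le\rho$, writing $D=\xi+\Gamma(\rho,N_{k,t})$,*
$$\max\{-D,\ \tfrac14\underline\psi Q_{k,t}(u)-2D\}\le L_{k,t}(\beta_k+u)-L_{k,t}(\beta_k)\le D+\bar\psi Q_{k,t}(u).\tag{2}$$

Let $\tilde\beta_{k,t}$ minimize $L_{k,t}$ over $\mathcal B^+=\{\|\beta\|_0\le s,\ \|\beta\|_1\le b+1\}$. Call $\beta\in\mathcal B^+$ *likely* if
$$L_{k,t}(\beta)\le L_{k,t}(\tilde\beta_{k,t})+20s\ell_t.$$
The *sparsest likely* (SL) estimator $\hat\beta_{k,t}$ minimizes $L_{k,t}$ among the likely vectors with the fewest nonzero entries.

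### 4.2. Test-Driven Sampling Method

Random sampling at rate $1/t$ costs a positive multiple of $\log T$, so we explore only when a test requires it. Call arm $k$ *mature* if $\phi_{k,t}\ge\sqrt{t\lambda_t/K}$. Set
$$\hat z_t(x)=\max_{j\text{ mature}}x^\top\hat\beta_{j,t}+\epsilon_t,\qquad \hat\Lambda_t=\{\beta\in\mathcal B:x_i^\top\beta>\hat z_t(x_i)\text{ for some }i\le t\}.$$
An immature arm $k$ is *pending* if no arm is mature, or if some $\beta\in\hat\Lambda_t$ satisfies
$$L_{k,t}(\beta)-L_{k,t}(\tilde\beta_{k,t})\le\log(t\lambda_t^2)+\Gamma(N_{k,t}).\tag{3}$$

To select the users on whom to explore, fix a sequence $\omega_1\equiv1,\omega_2,\dots$ that is uniformly dense in the continuous functions from $[-1,1]^d$ to $(0,1]$. By inserting copies of $\omega_1$, arrange that $\omega_m\ge1/m$. Let $\hat P_t$ be the empirical covariate distribution.

The *plan* for arm $k$ is the function $\omega_m$, with $m\le1+(N_{k,t}/\lambda_1)^{1/3}$, that maximizes $\mathrm{eff}_k(\omega_m\hat P_t)$ when $(\beta_k,z^*,\Lambda)$ in (1) is replaced by $(\tilde\beta_{k,t},\hat z_t,\hat\Lambda_t)$. If no arm is mature or some denominator is not positive, the plan is $\omega_1$.

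### 4.3. SL-Bandit Algorithm

> **Require:** $s$, $b$ and $B>0$. Play arm 1 in round 1. In round $t+1$:
>
> 1. If no arm is pending (a *free* round), play the mature arm that maximizes $x_{t+1}^\top\hat\beta_{k,t}$.
> 2. Otherwise let $k$ be the pending arm of smallest index.
>    - If $N_{k,t}\ge Bs\lambda_t$ (a *forced* round), play $k$.
>    - If $N_{k,t}<Bs\lambda_t$ (a *planned* round), play $k$ with probability $\omega(x_{t+1})$, where $\omega$ is its plan. With the remaining probability, play as in step 1.

**Theorem 1.** *Under A.1–A.4, the SL-Bandit algorithm satisfies the following.*

*(a) For every $T\ge2$,*
$$R^o(T)\le V(T)+Cs^2\ell_T\big(K+\min\{\log T,\ s\log 2s\}\big),$$
$$R^s(T)\le C|\mathcal K_s|\,s\log T+CKs^2\log(dK).$$

*(b) On each fixed instance, $R^o(T)\le V(T)+O(1)$. If $B>4b\bar\psi/(\underline\psi^2\kappa h^3)$, then also $R^s(T)\le(G+o(1))\log T$.*

Part (a) lowers the coefficient of $\log T$ from $Ks^2(s+\log d)$ to at most $CKs$, and the remainder grows only like $\log\log T$. Part (b) gives the exact values. When $\mathcal K_s$ is empty, any $B$ will do, so no knowledge of $h$, $p^*$ or $\kappa$ is needed.

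### 4.4. A Matching Lower Bound

**A.5** (Continuous covariates; lower bound only) $x=(1,\tilde x)$, where $\tilde x$ has a bounded Lebesgue density.

Fix sets $S_1,\dots,S_K$ of size at most $s$ that contain the intercept coordinate. Let $\Theta$ be the set of $\theta=(\beta_1,\dots,\beta_K)$ with $\beta_k\in\mathbb R^{S_k}$ and $\|\beta_k\|_1<b$. A policy, which may know $P$, is *uniformly good* if $R(T)=o(T^\alpha)$ for all $\alpha>0$ on every regular instance with covariate law $P$. By Theorem 1(a), SL-Bandit is uniformly good for every $B$.

**Theorem 2.** *Under A.5, Lebesgue-almost every $\theta\in\Theta$ is regular. For each uniformly good policy and almost every $\theta\in\Theta$,*
$$R^o(T)\ge V(T)-O(1)\qquad\text{and}\qquad R^s(T)\ge(G-o(1))\log T.$$

The optimal regret is therefore $V(T)+G\log T+o(\log T)$. When every arm is sometimes best, it is $V(T)+O(1)$.

## 5. Key Steps of Regret Analysis

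Propositions 1–3 concern SL-Bandit under A.1–A.4. All proofs are in the Electronic Companion.

### 5.1. Information on the Optimal Arms

The first step shows that ordinary play keeps the optimal arms mature. Let $t_0=\lceil C_1Ks^2\lambda_1\rceil$, with $C_1$ a sufficiently large constant. Let $n_{k,t}$ count the forced rounds of arm $k$ up to time $t$.

**Proposition 1.** *For $t\ge t_0$, the event $\mathcal E_t\in\mathcal F_t$ that the following statements hold has probability at least $1-C/(t\log^2t)$.*

1. *Inequality (2) holds at time $t$ for every arm, with $\rho=2b+1$ and $D=3\lambda_t+\Gamma(N_{k,t})$. Every mature arm has $\|\hat\beta_{k,t}-\beta_k\|_1\le h/4$.*
2. *Every $k\in\mathcal K_o$ is mature and has $\phi_{k,t}\ge ct/s$. Its likely vectors lie within $\ell_1$-distance $\rho_t=C_2s\sqrt{\lambda_t/t}\le1/2$ of $\beta_k$, where $C_2\geq2$.*
3. *Every arm has $n_{k,t}\le Cs(s\lambda_1+\lambda_t+\phi_{k,t})$.*

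### 5.2. Regret from the Suboptimal Arms

**Proposition 2.** *For all $T$,*
$$\sum_{k\in\mathcal K_s}\mathbb EN_{k,T}\le C|\mathcal K_s|s\log T+CKs^2\lambda_1.$$
*If $B$ is as in Theorem 1(b), then $\limsup_T R^s(T)/\log T\le G$.*

### 5.3. Regret at the Decision Boundaries

For estimates $\hat\beta=(\hat\beta_k)_{k\in\mathcal K_o}$, let $\mathrm{reg}(\hat\beta)=\int\Delta_{g(x)}(x)\,dP$, where $g(x)=\arg\max_{k\in\mathcal K_o}x^\top\hat\beta_k$ is the greedy rule. At most times, on a logarithmic scale, each coefficient is either easy to detect or negligible. The SL estimator then behaves like an efficient estimator on a fixed support.

**Proposition 3.** *For $T\ge2$,*
$$\sum_{t_0\le t\le T}\Big(\mathbb E\big[1_{\mathcal E_t}\mathrm{reg}(\hat\beta_{\cdot,t})\big]-v(t)\Big)_+\le Cs^2\ell_T\min\{\log T,\ s\log2s\}.$$
*On each fixed instance, the left side is bounded in $T$.*

### 5.4. Comparison with an Arbitrary Policy

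A policy that gained an unbounded amount over greedy maximum likelihood could be turned into a winning bet against the Bayes mixture. This is possible only on a null set of parameters. We need the following condition on triple ties:
$$P\big(\text{three arms of }\mathcal K_o\text{ have }\delta_k\le y\big)=O(y^2).\tag{4}$$

**Proposition 4.** *Let A.1–A.4 hold, with the same constants and partition, on a closed box $\Theta_0\subset\Theta$ with nonempty interior. Suppose that a policy has $R(T)=O(T^{1/3})$ at each $\theta\in\Theta_0$. Then $R^o(T)\ge V(T)-O(1)$ at almost every $\theta\in\Theta_0$ that satisfies (4).*

This applies even to policies that know the supports.

## 6. A Worked Example

Take unit-variance Gaussian rewards and $x=(1,\tilde x)$, with $\tilde x$ uniform on the cube. Let two arms have support $\{1,\dots,s\}$, with $s\ge2$, and let their coefficients differ only in the second coordinate, by $\alpha>0$. Inverting $I_1$ and $I_2$ gives
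$$\sigma_k^2(x)=16+48x_2^2+12\sum_{j=3}^sx_j^2\qquad\text{for }k\ne a^*(x).$$
On the boundary $x_2=0$, this has mean $4(s+2)$. Since $\int_0^\infty y\bar\Phi(y)\,dy=1/4$, we get $v(t)=(s+2)/(\alpha t)+O(t^{-2})$. For fixed $s,\alpha,b$, Theorem 1 gives
$$R(T)\le\frac{s+2}{\alpha}\log T+O(\log d+\log\log T),$$
however small the common coefficients are.

## 7. Conclusion

The regret in this model consists of an estimation cost at the decision boundaries and a testing cost for arms that are never best. We determined the first up to a bounded term and the second to first order. Ignorance of the supports adds only a lower-order term to the estimation cost. We leave open whether the same guarantees hold in polynomial time, and what the best dependence of the remainder on $s$ is.

## References

Ariu K, Abe K, Proutière A (2022) Thresholded Lasso bandit. *ICML*.

Bastani H, Bayati M (2020) Online decision making with high-dimensional covariates. *Oper. Res.* 68.

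Bretagnolle J, Huber C (1979) Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete* 47.

Chow YS (1965) Local convergence of martingales and the law of large numbers. *Ann. Math. Statist.* 36.

Fan J, Han F, Liu H (2014) Challenges of big data analysis. *Natl. Sci. Rev.* 1.

Goldenshluger A, Zeevi A (2013) A linear response bandit problem. *Stoch. Syst.* 3.

Graves TL, Lai TL (1997) Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35.

Hannan EJ, Quinn BG (1979) The determination of the order of an autoregression. *J. R. Stat. Soc. B* 41.

Hao B, Lattimore T, Szepesvári C (2020) Adaptive exploration in linear contextual bandit. *AISTATS*.

Kim DW, Lai TL, Xu H (2021) Multi-armed bandits with covariates: Theory and applications. *Statist. Sinica* 31.

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.

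Lattimore T, Szepesvári C (2017) The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.

Lee H, Hwang T, Oh M (2025) Lasso bandit with compatibility condition on optimal arm. *ICLR*.

Liu J, Song Y (2025) Minimax rate-optimal algorithms for high-dimensional stochastic linear bandits. arXiv:2505.17400.

Nagaev SV (1965) Some limit theorems for large deviations. *Theory Probab. Appl.* 10.

Rissanen J (1984) Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* 30.

Robbins H (1970) Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41.

Sarkar J (1991) One-armed bandit problems with covariates. *Ann. Statist.* 19.

Skouras K, Dawid AP (1998) On efficient point prediction systems. *J. R. Stat. Soc. B* 60.

Tirinzoni A, Pirotta M, Restelli M, Lazaric A (2020) An asymptotically optimal primal-dual incremental algorithm for contextual linear bandits. *NeurIPS*.

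Wang X, Wei MM, Yao T (2018) Online learning and decision-making under generalized linear model with high-dimensional data. arXiv:1812.02962. Revised version in *Management Sci.*, doi:10.1287/mnsc.2022.01557.

Woodroofe M (1979) A one-armed bandit problem with a concomitant variable. *J. Amer. Statist. Assoc.* 74.

---

# Electronic Companion

Besides the Chernoff and Hoeffding bounds, we use four published results.

- **Ville's inequality.** A nonnegative supermartingale started at 1 ever reaches $e^y$ with probability at most $e^{-y}$.
- **Martingale strong law** (Chow 1965). If martingale differences $X_t$ have conditional variances at most $c_t$, with $c_t$ predictable, then $\sum_{t\le T}X_t=O((1+\sum_{t\le T}c_t)^{0.6})$ almost surely.
- **Nagaev (1965).** For iid centered $Y_i$ with variance $\sigma^2>0$, and a universal constant $A$,
$$\Big|\mathbb P\Big(\sum_{i\le t}Y_i\ge y\sigma\sqrt t\Big)-\bar\Phi(y)\Big|\le\frac{A\,\mathbb E|Y_1|^3}{\sigma^3\sqrt t\,(1+|y|)^3}.$$
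- **Bretagnolle and Huber (1979).** For any event $E$, $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$.

By A.2, $P(0<\delta_k\le y)\le C_0y$. Also $\underline\psi\delta_k\le\Delta_k\le\bar\psi\delta_k$. Summing over dyadic ranges of $\delta_k$ gives
$$\int\Delta_ke^{-\delta_k^2/y^2}dP\le Cy^2,\qquad\int_{\{\delta_k>0\}}\min\{1,y^2/\delta_k^2\}\,dP\le Cy.\tag{EC.1}$$
We also use two direct consequences of A.2.

- **(M1)** If all $\ell_1$ estimation errors are at most $y$, the greedy rule errs with probability at most $Cy$, and $\mathrm{reg}\le Cy^2$.
- **(M2)** A decision rule with one-round regret $q$ errs with probability at most $\inf_y\{C_0y+q/(\underline\psi y)\}\le C\sqrt q$.

Let $M_t=\#\{i\le t:a_i\ne a^*(x_i)\}$. Lemmas 2–4 are in the Appendix.

### Proof of Lemma 1

Write $f(u)=L_{k,t}(\beta_k+u)-L_{k,t}(\beta_k)$ and $N=N_{k,t}$. Let $\Pi$ choose $\min\{2s,d\}$ coordinates uniformly, and then a uniform point of the $\ell_1$-ball of radius $2\rho$ on those coordinates. The mixture of likelihood ratios $\int e^{-f}d\Pi$ is a martingale in $t$ started at 1. Let $\xi$ be the supremum of its logarithm. Ville's inequality gives the tail bound.

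Given $u$, consider the $\ell_1$-ball of radius $\rho/(1+\rho\sqrt N)$ around $u$, in a coordinate set of the above size containing its support. Its $\Pi$-mass is at least $(2d(1+\rho\sqrt N))^{-2s}$. The average of $f$ over this ball is at most $f(u)+\bar\psi/2$, because the linear Taylor term cancels by symmetry. Jensen's inequality gives $f(u)\ge-D$.

The other two bounds follow by applying this to $u/2$ and $-u$ in
$$f(u)-2f(u/2)\ge\tfrac14\underline\psi Q_{k,t}(u),\qquad f(u)+f(-u)\le\bar\psi Q_{k,t}(u).\qquad∎$$

### Proof of Proposition 1

Write $t=yKs^2\lambda_1$, so that $y\ge C_1$. Then
$$\lambda_t/\lambda_1\le4+\log y,\qquad\epsilon_t^4\le(4+\log y)/y.\tag{EC.2}$$
Put $t'=\lceil t/2\rceil$, $n^*=Cs(s\lambda_1+\lambda_t)$ and $m_t=1+(Bs\lambda_t/\lambda_1)^{1/3}$. Let $\xi_k$ be given by Lemma 1 with $\rho=2b+1$.

The type of a round, and its pending arm, are fixed before its covariate is seen. Hence the covariates in the successive forced rounds of an arm are iid from $P$, and so are those in the successive free rounds after $t'$. If such a sequence is finite, we extend it by independent draws. With probability at least $1-C/(t\log^2t)$, all of the following hold.

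(i) $\xi_k\le3\lambda_t$ for all $k$, and $\xi_k\le\log(t'\lambda_{t'}^2)$ for $k\in\mathcal K_o$.

(ii) Each $U_k$, $k\in\mathcal K_o$, contains one of $x_1,\dots,x_{t'}$.

(iii) The conclusion of Lemma 2 holds with $U=\mathcal X$ for the first $n$ forced covariates of each arm, for all $n^*\le n\le t$. It also holds with each $U_k$ for the first $\lfloor t/4\rfloor$ free covariates after $t'$.

(iv) Each arm has at most $Cm_ts\lambda_t$ planned rounds up to time $t$.

For (iv), each planned round results in a pull with conditional probability at least $1/m_t$, and an arm has at most $Bs\lambda_t+1$ such pulls. A binomial Chernoff bound gives failure probability at most $e^{-3\lambda_t}$ per arm.

Assume (i)–(iv). Statement 3 follows from (iii). Only immature arms are forced, so (iii) also gives $n_{k,t}\le1+n^*+Cs\sqrt{t\lambda_t/K}$. By (EC.2), the number of rounds up to $t$ that are not free is at most
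$$Ct\big(\epsilon_t^2+\epsilon_t^4(\lambda_t/\lambda_1)^{1/3}\big)\le t/8.$$

Fix $i\in[t',t]$. By (2) and (i), every likely vector at time $i$ satisfies
$$Q_{k,i}(\beta-\beta_k)\le Cs\lambda_t.\tag{EC.3}$$
So every mature arm has error at most $C\epsilon_t\le h/4$. This proves statement 1. We also have $\epsilon_i\le h/4$.

Suppose that $k\in\mathcal K_o$ is immature at time $i$ while some other arm is mature. At the covariate $x\in U_k$ provided by (ii), $\hat z_i(x)\le x^\top\beta_k-h/2$. Hence $\beta_k\in\hat\Lambda_i$. By (2) and (i), $\beta_k$ satisfies (3). Thus an immature optimal arm is always pending.

It follows that in each free round in $(t',t]$ all optimal arms are mature, and arm $k$ is played whenever the covariate lies in $U_k$. There are at least $t/4$ such rounds, so (iii) gives $\phi_{k,t}\ge ct/s$. This exceeds $\sqrt{t\lambda_t/K}$ when $C_1$ is large. Together with (EC.3), it proves statement 2. ∎

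### Proof of Proposition 2

*Finite horizon.* Fix $k\in\mathcal K_s$. Let $Y_k$ count its pulls in all rounds $t+1$ such that $t<t_0$ or $\mathcal E_t$ fails. Then $\sum_k\mathbb EY_k\le t_0+C$.

On $\mathcal E_t$, step 1 of the algorithm never selects $k$, and $\hat z_t\ge z^*-h/4$ on $\mathcal X$. Every $\beta\in\hat\Lambda_t$ therefore has $\|\beta-\beta_k\|_1\ge h/2$. If $k$ is pending, (2) and (3) give $\phi_{k,t}\le C(\lambda_t+\Gamma(N_{k,t}))$.

Apply statement 3 of Proposition 1 just before the last forced pull up to time $T$ that is not counted in $Y_k$. Adding the planned pulls gives
$$N_{k,T}\le Y_k+Cs\lambda_T+Cs^2\lambda_1+Cs^2\log(N_{k,T}+1).$$
The last term is at most $N_{k,T}/2+Cs^2\log2s$. Hence
$$N_{k,T}\le2Y_k+Cs\log T+Cs^2\lambda_1,\tag{EC.4}$$
which proves the first claim.

*Asymptotics.* Let $\mathcal R_t=\sum_{i\le t,\,a_i=k}\Delta_k(x_i)$. By (EC.4) and the reverse Fatou lemma, it suffices to show that $\limsup\mathcal R_t/\log t\le G_k$ almost surely.

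Almost surely, $\mathcal E_t$ holds for all large $t$ and the covariates are dense in $\mathcal X$. Since $\rho_t=o(\epsilon_t)$, eventually $z^*\le\hat z_t\le z^*+2\epsilon_t$ on $\mathcal X$. Thus $\hat\Lambda_t\subseteq\Lambda$ eventually, and each point of $\Lambda$ eventually belongs to $\hat\Lambda_t$. If $\Lambda$ is empty, arm $k$ is pulled finitely often. Otherwise $\hat\Lambda_t\to\Lambda$ in Hausdorff distance, because $\Lambda$ is totally bounded. We may assume that $N=N_{k,t}\to\infty$.

Let $\mu_t$ be the sum of the measures $\omega P$ over the planned and forced rounds of arm $k$ up to time $t$, with $\omega\equiv1$ in forced rounds. For each bounded $f$, the martingale strong law gives
$$\sum_{i\le t,\,a_i=k}f(x_i)=\int f\,d\mu_t+O(N^{0.6}),\qquad\nabla L_{k,t}(\beta_k)=O(N^{0.6}).\tag{EC.5}$$
The restriction on $m$ in the plan implies $\mu_t\ge cN^{2/3}P$ eventually. Applying (EC.5) to products of two coordinates, and using A.4, gives $\phi_{k,t}\ge cN^{2/3}/s$ eventually. Lemma 1 then gives $\tilde\beta_{k,t}\to\beta_k$.

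Hoeffding's inequality, a net on $\mathcal B$ and the Borel–Cantelli lemma give $\int\omega_mf\,d(\hat P_t-P)=O(t^{-1/3})$. This holds uniformly over $m\le m_t$ and over $f\in\{1,\Delta_k\}\cup\{\mathrm{KL}_k(\beta,\cdot):\beta\in\mathcal B\}$. Since $\int\omega_m\,dP\ge1/m_t$, the estimated efficiencies converge to the true ones uniformly over $m\le m_t$.

The normalized measures $\omega_mP$ are weakly dense among probability measures on $\mathcal X$, and $\mathrm{eff}_k$ is weakly continuous. Hence the efficiency of the plan tends to $1/G_k$. For forced rounds, note that $\|\beta-\beta_k\|_1\ge h$ on $\Lambda$ and $\Delta_k\le2b\bar\psi$. So
$$1/G_k\ge\mathrm{eff}_k(P)\ge e_0:=\frac{\underline\psi\kappa h^2}{4b\bar\psi s}.$$

Suppose that the efficiencies of the successive summands of $\mu_t$ have lower limit at least $e>0$. By (EC.5) and equicontinuity in $\beta$,
$$\inf_{\beta\in\Lambda}L_{k,t}(\beta)-L_{k,t}(\beta_k)=\inf_{\beta\in\Lambda}\int\mathrm{KL}_k(\beta,x)\,d\mu_t+o(N)\ge(e-o(1))\mathcal R_t,$$
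where we used $\mathcal R_t\ge\underline\psi hN$. When $k$ is pending, (3) bounds the left side by $(1+o(1))\log t+o(N)$. Eventually $\mathcal R_t$ increases only just after such times, and by bounded amounts. Therefore $\limsup\mathcal R_t/\log t\le1/e$.

Taking $e=e_0$ gives $\limsup N/\log t\le1/(e_0\underline\psi h)<Bs$. So arm $k$ has only finitely many forced rounds, and we may take $e=1/G_k$. ∎

### Proof of Proposition 3

*Localization.* Fix $t\ge t_0$. Apply Lemma 1 with $\rho=\rho_t$ to each $k\in\mathcal K_o$. Let $\mathcal E_t'$ be the part of $\mathcal E_t$ on which the resulting variables $\xi$ are all at most $3\ell_t$. Then $\mathbb P(\mathcal E_t\setminus\mathcal E_t')\le C\lambda_t^{-3}$. By (M1), these exceptional events contribute at most $\sum_tC\rho_t^2\lambda_t^{-3}\le Cs^2$.

We have $\Gamma(\rho_t,t)\le4s\ell_t+Cs$. So on $\mathcal E_t'$, and for $C_1$ large, (2) holds at radius $\rho_t$ with $D=8s\ell_t$. All likely vectors lie within that radius. They therefore lie within distance
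$$\upsilon_t=C_3s\sqrt{\ell_t/t}\le1/2$$
of $\beta_k$, where we choose $C_3\ge\max\{1,\bar\psi^{1/2}\}$.

*Exceptional times.* Call a nonzero coefficient of an optimal arm *strong* if its size exceeds $\upsilon_t$, and *weak* if its size is at most $\sqrt{\ell_t/t}/(C_3s^2)$. Call $t$ *clean* if $t\ge t_1:=s^{12}t_0$ and every such coefficient is strong or weak.

The function $\ell_t/\sqrt t$ is decreasing. Hence the times at which a given coefficient is neither strong nor weak lie in an interval whose endpoints have ratio at most $(C_3^2s^3)^4$. There are at most $s/p^*$ coefficients. So the sum of $1/t$ over the times in $[t_0,T]$ that are not clean is at most $C\min\{\log T,s\log2s\}$. At those times, we use $\mathrm{reg}\le C\upsilon_t^2\le Cs^2\ell_T/t$ on $\mathcal E_t'$.

*Clean times.* Let $J$ and $W$ be the sets of strong and weak coordinates of arm $k$. They are deterministic. We have $\|\beta_{k,W}\|_1\le\rho_t$ and $\bar\psi Q_{k,t}(\beta_{k,W})\le\ell_t$. On $\mathcal E_t'$, (2) gives
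$$L_{k,t}(\beta_{k,J})\le L_{k,t}(\beta_k)+D+\ell_t\le L_{k,t}(\tilde\beta_{k,t})+17s\ell_t.$$
So the truncation $\beta_{k,J}$ is likely, while every likely vector is nonzero throughout $J$. It follows that $\hat\beta_{k,t}$ has support $J$ and minimizes $L_{k,t}$ over $\mathcal B^+\cap\mathbb R^J$. It is an interior point, so $\nabla_JL_{k,t}(\hat\beta_{k,t})=0$.

Propositions 1 and 2 and (M1) give
$$\mathbb EM_t\le CKs^2\lambda_t+Cs\sqrt{t\lambda_t}\le Ct\epsilon_t^2.$$
By Lemma 3, Lemma 4(a) applies with
$$\alpha_t=Cs^4\ell_t\epsilon_t^2+Cs^3t\sum_{\text{weak }(k,j)}\beta_{k,j}^2.$$
By (EC.2), the first term is at most $C\ell_T(t/t_1)^{-1/3}$. A coefficient enters the second term only when $t\beta_{k,j}^2\le s^{-4}\ell_T$. For $q\in\{1/3,1\}$, the $q$-th power of each term, divided by $t$, therefore sums to at most $C\ell_T$. There are at most $1+s/p^*$ terms, so
$$\sum_{\text{clean }t\le T}\Big[\frac st\big(\alpha_t^{1/3}+\alpha_t\big)+\Big(\frac st\Big)^{3/2}\Big]\le Cs^2\ell_T.$$
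This proves the first claim. On a fixed instance, all large $t$ are clean and have no weak coefficients. Then $\alpha_t=O(t^{-1/3})$, and the series converges. ∎

### Proof of Theorem 1

On $\mathcal E_t$, no optimal arm is pending. An optimal arm can then be played in round $t+1$ only as the greedy choice. Hence
$$R^o(T)\le C\Big(t_0+\sum_{t\ge t_0}\mathbb P(\mathcal E_t^c)\Big)+\sum_{t_0\le t<T}\mathbb E\big[1_{\mathcal E_t}\mathrm{reg}(\hat\beta_{\cdot,t})\big].$$
Propositions 1 and 3 give both bounds on $R^o$. Proposition 2 gives both bounds on $R^s$. ∎

### Proof of Proposition 4

In this proof, constants may also depend on $s$, $K$, $d$ and the box. From Step 2 on, they may depend on $\theta$ and the policy.

*Step 1: a bet against the mixture.* Write $\Theta_0=\prod_k\Theta_k$. Let $\mathbb M$ be the law of the data when $\theta$ is uniform on $\Theta_0$. The posterior after $t$ rounds is a product, with densities proportional to $e^{-L_{k,t}}$ on $\Theta_k$. We define the following functions of the history, suppressing $t$.

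- $\check\beta_k$ minimizes $L_{k,t}$ on $\Theta_k$.
- $\bar\mu_k(x)$ is the posterior mean of $\psi'(x^\top\beta_k)$.
- $g$ and $\check I_k$ are the optimal rule and the information matrices, on the sets $S_k$, of the instance $\check\beta\in\Theta_0$. By A.4, $\|\check I_k^{-1}\|\le C$.
- $\pi'$ is obtained from $\pi_t$ by moving the mass on $\mathcal K_s$ to $g(x)$. The total mass moved is $p^s$.
- For $k\in\mathcal K_o$, $f_k(x)=\pi'(k\mid x)-1\{g(x)=k\}$.

With sums over $k\in\mathcal K_o$, put
$$p=\sum_k\int|f_k|\,dP,\qquad q=-\sum_k\int f_k\,\psi'(x^\top\check\beta_k)\,dP,\qquad w_k=\int f_k\,\psi''(x^\top\check\beta_k)\,x_{S_k}\,dP.$$
The quantity $q$ is the regret of $\pi'$ in the instance $\check\beta$. So (M2) gives $\|w_k\|^2\le Cp^2\le Cq$.

Let $A_t$ be the event that $Q_{k,t}(u)\ge\kappa t\|u\|_1^2/(8s)$ for all $k\in\mathcal K_o$ and $u\in\mathbb R^{S_k}$. Define
$$X_{t+1}=1_{A_t}\sum_{k\in\mathcal K_o}1\{a_{t+1}=k\}\;x_{t+1,S_k}^\top\check I_k^{-1}w_k\,\big(r_{t+1}-\bar\mu_k(x_{t+1})\big).$$
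Under $\mathbb M$, given $\mathcal F_t$, $x_{t+1}$ and $a_{t+1}=k$, the last factor is centered and has uniformly bounded exponential moments. Its multiplier is at most $Cp$ in absolute value. For a small fixed $\eta>0$, therefore,
$$\mathbb E_{\mathbb M}[e^{-\eta X_{t+1}}\mid\mathcal F_t]\le\exp(C\eta^2p^21_{A_t})\le\exp(\eta q1_{A_t}/2).$$
By Ville's inequality, the variable
$$\xi=\sup_T\Big\{-\sum_{1\le t<T}\big(X_{t+1}+\tfrac12q1_{A_t}\big)\Big\}$$
is $\mathbb M$-integrable. It is a function of the data alone. So $\mathbb E_\theta\xi<\infty$ for almost every $\theta$. Fix such a $\theta$ that is interior to the box and satisfies (4).

*Step 2: estimation under $\theta$.* By (M2) and the Cauchy–Schwarz inequality, $\mathbb EM_t\le C\sqrt{tR(t)}=O(t^{2/3})$. Each mistake removes at most $\|u\|_1^2$ from the value that $Q_{k,t}(u)$ would have under optimal play. Lemma 2 and Markov's inequality give $\mathbb P(A_t^c)=O(t^{-1/3})$.

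Let $A_t'$ be the part of $A_t$ on which $\|\nabla_{S_k}L_{k,t}(\beta_k)\|\le t^{0.51}$ for all $k\in\mathcal K_o$. A martingale Chernoff bound gives $\mathbb P(A_t\setminus A_t')=O(t^{-2})$. On $A_t'$, strong convexity shows that $u_k=\check\beta_k-\beta_k$ satisfies $\|u_k\|_1\le\upsilon:=Ct^{-0.49}$. For large $t$, the point $\check\beta_k$ thus stays a fixed distance from the boundary, and $\nabla_{S_k}L_{k,t}(\check\beta_k)=0$.

Lemma 3 with $J=S_k$ gives a mean squared remainder $O(t^{-1.3})$. By Lemma 4(b),
$$\mathbb E\big[1_{A_t'}\mathrm{reg}(\check\beta)\big]\ge v(t)-O(t^{-1.04}).\tag{EC.6}$$

On $A_t'$, the posterior density of $y=\sqrt t(\beta-\check\beta_k)$ is proportional to $e^{-F(y)}$, on a set containing the ball of radius $c\sqrt t$ about 0. Taylor expansion gives $c\|y\|^2\le F(y)\le C\|y\|^2$. On that ball it also gives $|F(y)-F(-y)|\le C\|y\|^3/\sqrt t$. So $y$ has posterior mean $O(t^{-1/2})$ and second moment $O(1)$. Uniformly in $x$,
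$$\bar\mu_k(x)=\psi'(x^\top\check\beta_k)+O(1/t).\tag{EC.7}$$

*Step 3: comparison.* Work on $A_t'$ with $t$ large. Let $\varrho_t$ be the conditional expected contribution of round $t+1$ to $R^o$. Since $\Delta_{g(x)}(x)\le C\upsilon$, the regret of $\pi'$ under $\theta$ is at most $\varrho_t+C\upsilon p^s$. By Taylor expansion, this regret equals
$$\mathrm{reg}(\check\beta)-\sum_k\int f_k\,\psi'(x^\top\beta_k)\,dP=\mathrm{reg}(\check\beta)+q+\sum_kw_k^\top u_k+O(p\upsilon^2).$$
Next, $\int\pi_t(k\mid x)\,\psi''(x^\top\check\beta_k)\,x_{S_k}x_{S_k}^\top\,dP=\check I_k+O(p+p^s)$. Together with (EC.7), this gives
$$\mathbb E_\theta[X_{t+1}\mid\mathcal F_t]=\sum_kw_k^\top u_k+O\big(p(p+p^s)\upsilon+p\upsilon^2\big).$$
Because $p^2\le Cq$, for large $t$ we have $C(p^2\upsilon+p\upsilon^2)\le q/2+C\upsilon^4$. Hence
$$\varrho_t\ge\mathrm{reg}(\check\beta)+\mathbb E_\theta[X_{t+1}\mid\mathcal F_t]+\tfrac12q-C(\upsilon^4+\upsilon p^s).$$

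Outside $A_t'$ we use $\varrho_t\ge0$. The quantity $\mathbb E_\theta[X_{t+1}\mid\mathcal F_t]+q1_{A_t}/2$ is bounded and vanishes outside $A_t$. Also $\sum_tt^{-0.49}\,\mathbb Ep^s<\infty$, since $\sum_{t<T}\mathbb Ep^s\le CR(T)=O(T^{1/3})$. Summing over $t$ and using (EC.6), we obtain
$$R^o(T)\ge V(T)-\mathbb E_\theta\xi-O(1).\qquad∎$$

### Proof of Theorem 2

*Regularity.* Under A.5, $P(|x^\top u|\le y)\le C_Py/\|u\|_1$ for $u\neq0$, with $C_P$ depending on $P$. Indeed, either the intercept dominates and $|x^\top u|\ge\|u\|_1/3$, or the density bound applies to the other coordinates.

Let $F_j=\max_{x\in\mathcal X}(x^\top\beta_j-\max_{i\ne j}x^\top\beta_i)$. Consider an instance in $\mathcal B^K$ with distinct $\beta_j$ and all $F_j\ne0$. It satisfies A.2 by the preceding bound. It satisfies A.3 with $\mathcal K_o=\{j:F_j>0\}$, because relatively open nonempty subsets of $\mathcal X$ have positive probability. It satisfies A.4 by compactness, because hyperplanes are null. By continuity, the same partition and common constants work on a neighborhood.

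Each $F_j$ is the intercept of arm $j$ plus a function of the other parameters. So almost every $\theta\in\Theta$ is of this kind, and countably many boxes as in Proposition 4 cover these $\theta$.

Any three optimal arms have affinely independent parameters, since otherwise one is a convex combination of the others and is never strictly best. For linearly independent $u,u'$, we have $P(|x^\top u|\le y,\,|x^\top u'|\le y)=O(y^2)$. This follows from the density bound if their non-intercept parts are independent, and otherwise the event is empty for small $y$. Thus (4) holds, and Proposition 4 gives the bound on $R^o$.

*Suboptimal arms.* Replace $\beta_k$ by a vector $\beta\in\mathcal B\cap\mathbb R^{S'}$, where $|S'|=s$. By the intercept argument and Fubini's theorem, for almost every $\theta$ and then almost every $\beta$, the new parameters are distinct and $F_j\ne0$ for all $j\ne k$. If $k\in\mathcal K_s$ and $\beta\in\Lambda$, then also $F_k>0$. The set $\Lambda\cap\mathbb R^{S'}$ is relatively open in the $\ell_1$-ball. So, for almost every $\theta$, the vectors $\beta$ that give a regular instance $\theta'$ are dense in $\Lambda$.

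Fix such a $\beta$. In $\theta'$, arm $k$ is best by a fixed margin on a set of probability $p'>0$. Let $E=\{N_{k,T}\ge p'T/2\}$. Uniform goodness, Markov's inequality and Hoeffding's inequality give $\mathbb P_\theta(E)+\mathbb P_{\theta'}(E^c)=o(T^{\alpha-1})$ for every $\alpha>0$.

Let $\nu_T$ be the expected occupation measure, under $\theta$, of the covariates at which $k$ is played. The chain rule for divergence and the Bretagnolle–Huber inequality give
$$\int\mathrm{KL}_k(\beta,x)\,d\nu_T\ge(1-o(1))\log T.$$
It suffices to consider a sequence of horizons along which $R^s(T)=O(\log T)$. Along it, $\nu_T/\log T$ has bounded mass, so the left side divided by $\log T$ is equicontinuous in $\beta$. By density and total boundedness, the inequality holds uniformly over $\Lambda$. Definition (1) now gives $\int\Delta_k\,d\nu_T\ge(G_k-o(1))\log T$. Summing over $k\in\mathcal K_s$ completes the proof. ∎

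## Appendix: Supplemental Lemmas and Proofs

**Lemma 2.** *Let $U$ be $\mathcal X$ or some $U_k$ with $k\in\mathcal K_o$, and let $x_1,\dots,x_n$ be iid from $P$. With probability at least $1-\exp(Cs\log d-\kappa n/(8s))$, all $2s$-sparse $u$ satisfy*
$$\sum_{i\le n}1\{x_i\in U\}(x_i^\top u)^2\ge\frac{\kappa n}{4s}\|u\|_1^2.$$

*Proof.* For $\|u\|_1=1$, the summands lie in $[0,1]$ and have mean at least $\kappa/s$. The sum falls below $\kappa n/(2s)$ with probability at most $e^{-\kappa n/(8s)}$. Take a union bound over a $\kappa/(8s)$-net of the $2s$-sparse unit vectors, of size at most $e^{Cs\log d}$. The sum is $2n$-Lipschitz in $u$, which gives the claim. ∎

For the last two lemmas, generate a potential reward for every arm in every round, and let $\varepsilon_{i,k}$ be its deviation from its conditional mean. For $k\in\mathcal K_o$ and $J\subseteq S_k$, let $I_{k,J}$ be the $J\times J$ block of $I_k$. Define, with zeros outside $J$,
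$$\zeta_{k,J}=I_{k,J}^{-1}Z^*_{k,J}/t,\qquad\text{where}\qquad Z_k^*=\sum_{i\le t}1\{a^*(x_i)=k\}\,\varepsilon_{i,k}\,x_i.$$
If $z=I_{k,J}^{-1}y$, then A.4 gives $c\|z\|_1^2/s\le z^\top y$. Hence
$$\|I_{k,J}^{-1}y\|_1\le Cs\|y\|_\infty.\tag{EC.8}$$
In particular $\sigma_k^2\le Cs$, and (EC.1) gives $v(t)\le Cs/t$.

**Lemma 3.** *Consider any policy. Fix $k\in\mathcal K_o$, $J\subseteq S_k$ and $W=S_k\setminus J$. Suppose that on an event $\mathcal E$, the vector $\hat\beta$ is supported in $J$, satisfies $\nabla_JL_{k,t}(\hat\beta)=0$, and has $\|\hat\beta-\beta_k\|_1\le\upsilon\le1$. Then*
$$\mathbb E\big[1_{\mathcal E}\|\hat\beta-\beta_k-\zeta_{k,J}\|_1^2\big]\le Cs^2\Big[\Big(\frac st+\upsilon^2\Big)\Big(\frac{\mathbb EM_t+s^2}t+\upsilon^2\Big)+\|\beta_{k,W}\|_1^2\Big].$$

*Proof.* Work on the coordinates $S_k$. Put $u=\hat\beta-\beta_k$ and $Z=-\nabla L_{k,t}(\beta_k)$. Let $H$ be the average Hessian of $L_{k,t}$ on the segment from $\beta_k$ to $\hat\beta$. Then $(Hu)_J=Z_J$ and $u_W=-\beta_{k,W}$. So
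$$I_{k,J}(u_J-\zeta_{k,J})=(Z-Z_k^*)_J/t+\big((I_k-H/t)u\big)_J+(I_k\beta_{k,W})_J.$$

Each coordinate of $Z-Z_k^*$ is a martingale with variance at most $\bar\psi\,\mathbb EM_t$. So $\mathbb E\|(Z-Z_k^*)_J\|_\infty^2\le Cs\,\mathbb EM_t$.

Let $H^*=\sum_{i\le t}1\{a^*(x_i)=k\}\psi''(x_i^\top\beta_k)x_ix_i^\top$. In the entrywise maximum norm, $\|H-H^*\|\le C(M_t+t\upsilon)$ on $\mathcal E$, and $\mathbb E\|H^*/t-I_k\|^2\le Cs^2/t$. Finally, $\|I_k\beta_{k,W}\|_\infty\le\bar\psi\|\beta_{k,W}\|_1$. Apply (EC.8), and use $(M_t/t)^2\le M_t/t$. ∎

**Lemma 4.** *Fix sets $J_k\subseteq S_k$, estimates $\hat\beta_k$ for $k\in\mathcal K_o$, and an event $\mathcal E$. Put $\zeta_k=\zeta_{k,J_k}$ and $\chi=\max_k\|\hat\beta_k-\beta_k-\zeta_k\|_1$.*

*(a) If $\mathbb E[1_{\mathcal E}\chi^2]\le\alpha/t$ with $\alpha>0$, then*
$$\mathbb E[1_{\mathcal E}\mathrm{reg}(\hat\beta)]\le v(t)+Cs(\alpha^{1/3}+\alpha)/t+C(s/t)^{3/2}.$$

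*(b) Fix an instance satisfying (4). Suppose that $J_k=S_k$, $\mathbb P(\mathcal E^c)=O(t^{-1/3})$ and $\mathbb E[1_{\mathcal E}\chi^2]=O(t^{-1.3})$. Then*
$$\mathbb E[1_{\mathcal E}\mathrm{reg}(\hat\beta)]\ge v(t)-O(t^{-1.04}).$$

*Proof.* Fix $x$, let $j=a^*(x)$, and let $k\ne j$ be in $\mathcal K_o$. The variable $x^\top(\zeta_k-\zeta_j)$ is an average of $t$ iid centered terms $Y_i$. The regions $\{a^*=k\}$ and $\{a^*=j\}$ are disjoint, so each term has variance
$$\sigma^2=x_{J_k}^\top I_{k,J_k}^{-1}x_{J_k}+x_{J_j}^\top I_{j,J_j}^{-1}x_{J_j}.$$
Since $x_J^\top I_{k,J}^{-1}x_J=\sup_{0\neq u\in\mathbb R^J}(x^\top u)^2/(u^\top I_ku)$, we have $\sigma\le\sigma_k(x)$, with equality in case (b). By (EC.8), $\mathbb E|Y_i|^3\le Cs\sigma^2$. Nagaev's bound and $\sigma^2\le Cs$ give, for $y>0$,
$$\Big|\mathbb P\big(x^\top(\zeta_k-\zeta_j)\ge y\big)-\bar\Phi(y\sqrt t/\sigma)\Big|\le\frac{Cs\sigma^2}{\sqrt t(\sigma+y\sqrt t)^3}\le\frac{Cs}{ty}\min\Big\{1,\frac s{ty^2}\Big\}.\tag{EC.9}$$
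This is trivial if $\sigma=0$.

(a) Let $\eta=\min\{1/2,\alpha^{1/3}\}$. If the greedy rule picks $k$ at $x$, then either $\delta_k\le2\chi/\eta$ or $x^\top(\zeta_k-\zeta_j)\ge(1-\eta)\delta_k$. By A.2, the first case contributes at most $C\alpha/(\eta^2t)\le C(\alpha^{1/3}+\alpha)/t$.

For the second case, use (EC.9) and the inequality $\bar\Phi((1-\eta)y)\le\bar\Phi(y)+C\eta e^{-y^2/16}$, valid for $y\ge0$. Its probability is at most
$$\bar\Phi(\delta_k\sqrt t/\sigma_k)+C\eta e^{-c\delta_k^2t/s}+\frac{Cs}{t\delta_k}\min\Big\{1,\frac s{t\delta_k^2}\Big\}.$$
Multiply by $\Delta_k$, integrate using (EC.1), and sum over $k$.

(b) Put $\gamma=t^{-1/2}\log t$. Let $\mathcal D_k$ be the set of $x$ such that $t^{-0.55}\le\delta_k(x)\le\gamma$ and every optimal arm other than $k$ and $a^*(x)$ has gap greater than $\gamma$. By A.2, (4) and the Gaussian tail bound, the complement of $\mathcal D_k$ contributes $O(t^{-1.1})$ to the $k$-th term of $v(t)$.

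Outside an event of probability $O(t^{-0.1})$, the event $\mathcal E$ holds, $\chi\le t^{-0.6}$, and all $\|\zeta_i\|_1\le\gamma/4$. For large $t$ and $x\in\mathcal D_k$, the greedy rule then picks $k$ whenever $x^\top(\zeta_k-\zeta_j)\ge(1+3t^{-0.05})\delta_k$.

Use (EC.9) and the inequality $\bar\Phi((1+\eta)y)\ge\bar\Phi(y)-\eta$, valid for $y,\eta\ge0$. The probability that $\mathcal E$ holds and $k$ is picked is at least $\bar\Phi(\delta_k\sqrt t/\sigma_k)-O(t^{-0.05})$, uniformly on $\mathcal D_k$. Since $\int_{\mathcal D_k}\Delta_k\,dP=O(\gamma^2)$, integrating and summing over $k$ gives the claim. ∎
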